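# Random Sampling Auctions for Small Supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Devanur, Hartline and Talwar [4] adapt the random sampling auction to limited supply by posting an offer to bidders in random order "while supplies last." Their analysis needs many units of every commodity. We show that for unit-demand bidders with arbitrary preferences, no assumption on the supply is needed.

Our main result is that any fixed fraction of the bidders suffices to forecast the expected profit of such a sale, even if every item is unique. When prices are at most $p_{\max}$, the error is $\epsilon p_{\max}$ per sale plus a constant multiple of $p_{\max}$. The resulting truthful auction earns a $1-\epsilon$ fraction of the profit of the best item pricing in a finite class $\mathcal G$, provided that prices lie within a bounded ratio and this profit is large compared to $p_{\max}\log(2|\mathcal G|)$. The constants do not depend on the market, but they are very large. Forecasting becomes impossible once bidders may buy pairs of items.

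**Keywords:** Mechanism Design, Limited Supply, Random Sampling Auctions, Random Serial Dictatorship, Estimating the Unseen.

## 1 Introduction

A seller who surveys a few customers hopes to learn how the whole market will respond to its prices. The random sampling auction [8, 3] turns this hope into a truthful mechanism. Balcan, Devanur, Hartline and Talwar [4], following Borgs et al. [5], extend it to limited supply: the chosen offer is shown to the bidders in random order while supplies last, and the benchmark is the best offer used in this way. Their guarantee has two conditions. The optimal profit must be large, and so must the supply of every commodity. The second condition makes a sample, with a proportional share of the supply, a scale model of the market.

Many markets have no scale model. Consider the following examples.

**Unique items.** A platform lets apartments at prices computed from their features. In one market, $n$ bidders want $n$ different apartments. In another, they come in pairs that want the same apartment. The sales are $n$ and $n/2$, yet nearly every bidder in a small sample is served in both.

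**Substitution.** Now let each bidder have a long ranked list and take the best apartment still available. One purchase redirects a later bidder, who redirects another. The profit depends on these chains, almost all of whose members are outside the sample.

We show that a small sample nevertheless determines the profit. Throughout, bidders want at most one unit, and their preferences are otherwise arbitrary. The auction has three steps:

1. Sample a small fraction of the bidders.
2. Forecast the result of each offer on the whole market.
3. Post the best offer to the other bidders, in random order, while supplies last.

Our results are as follows.

- **Forecasting (Theorem 1).** Fix any accuracy $\epsilon$ and any sampling rate. With high probability, the expected profit of an item pricing can be forecast to within $p_{\max}(\epsilon N+O(1))$, where $N$ is its expected number of sales. The number of commodities, their supplies and the lengths of the lists are unrestricted.
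- **The auction (Theorem 5, Corollary 6).** For a finite class of item pricings with prices in a bounded ratio, the profit condition alone gives a $(1-\epsilon)$-approximation. The benchmark is the actual profit of the sale, including all substitution.

The model of [4] allows arbitrary bundles and ours does not. Appendix A shows that forecasting fails already for bundles of two.

The sale is a random serial dictatorship, and the proof rests on a structural fact about that process (Theorem 2). Its expected profit is approximated by a number of rounds of tâtonnement on priority cutoffs that does not depend on the market. The rounds may be carried out inexactly. We then show that inexact rounds can be run on short lists chosen with the help of a sample, and that their results can be estimated from further samples.

**Earlier work.** Near-optimal allocation from samples or random arrivals has been developed extensively since [4], including for ordinal preferences [7, 1, 12, 18]. These results require supplies much larger than one bidder's demand. So do the approximation of random serial dictatorship by a fluid process [6] and the concentration of its cutoffs [22]. Hassidim, Mansour and Vardi [10] simulate the process locally when lists are short and random. Mechanisms that read every bid before fixing the offer, such as cross-checking [9], do not face a forecasting problem. Our offer is fixed before the remaining bidders are heard.

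If each bidder accepts a single item, forecasting is the distinct elements problem, for which $\Theta(n/\log n)$ samples are necessary and sufficient [21, 23]. We know of no earlier extension to bidders who substitute.

Several ideas are borrowed. We use the smoothed Good–Toulmin coefficients of Orlitsky, Suresh and Wu [19]. Cutoffs describe matchings as in Azevedo and Leshno [2]. Our comparison of a bidder with a shifted copy of itself resembles Kruzhkov's doubling argument [14] and Hildenbrand's law of demand [11]. Shortening lists through a sample follows sample-and-prune [15]. Local matching computations are combined with sampling in [13, 24].

Section 2 defines the model and the auction. Section 3 constructs the forecast, and Section 4 bounds the auction's profit. Section 5 discusses what remains open.

## 2 Preliminaries

There are finitely many commodities, each with an arbitrary positive integer supply. An *offer* $g$ either withholds a commodity or gives it a price in $[0,p_{\max}]$. Each bidder in a set $S$ wants at most one unit. It has a strict preference over the pairs (commodity, price) and the option of buying nothing.

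**Definition 1** In the *sale* of $g$, the bidders arrive in uniformly random order, and each takes its favorite option still in stock. The expected profit is $P(S,g)$, and the expected number of units sold is $N(S,g)$. For a class $\mathcal G$ of offers, $\mathrm{OPT}_{\mathcal G}(S)=\max_{g\in\mathcal G}P(S,g)$.

An *$\alpha$-sample* contains each bidder independently with probability $\alpha$, and reveals the names and preferences of its members. Names are totally ordered. One $\alpha$-sample can simulate several independent samples whose rates sum to at most $\alpha$: thin it to the rate of their union, and draw each survivor's memberships conditionally on its being in the union.

**Definition 2 (RSF)** The *random sampling forecast* auction has as parameters a finite class $\mathcal G$, an accuracy $\epsilon\le 1/4$ and a failure probability $\delta$.

1. Draw an $\epsilon$-sample $A$. Its members receive nothing and pay nothing.
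2. For each $g\in\mathcal G$, compute forecasts $\hat P(g)$ and $\hat N(g)$ from $A$ by Theorem 1, with $\lambda=\ln(4|\mathcal G|/\delta)$. Let $\hat g$ maximize $\hat P(g)-4\epsilon p_{\max}\hat N(g)$.
3. Run the sale of $\hat g$ on $S\setminus A$, with the entire supply.

No bidder's report affects the options that it is shown. This gives the following lemma.

**Lemma 1** *RSF is truthful for every outcome of its coins.*

From now on we scale prices so that $p_{\max}=1$. Given an offer, we split each commodity into single *items*. Item $j$ has a *weight* $w_j\in[0,1]$, its price. Each bidder has a ranked *list* of the items that it prefers to nothing, with copies in a fixed consecutive order. We call this a *market*, and abbreviate its expected profit and sales by $P$ and $N$.

We generate the order from independent uniform *priorities* $b_i\in[0,1]$, with the highest served first. Ties have probability zero and are ignored.

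**Lemma 2** *Fix the priorities and add one bidder. At every moment, the new set of sold items contains the old one and has at most one more item. Hence no other bidder does better. If the new bidder buys nothing, nothing changes.*

*Proof:* Suppose that the new set is the old one plus an item $e$. The next bidder acts identically in both sales unless it takes $e$ in the old one. In that case the old set gains $e$ and the new set gains at most one other item. The lemma follows by induction. □

**Lemma 3** *Suppose that individuals are considered in turn, and each is selected independently with probability $\gamma$. Each may be marked, on the basis of earlier selections only. The probability that at least $2a/\gamma$ are marked while at most $a$ marked ones are selected is at most $e^{-a/4}$.*

*Proof:* Apply the Chernoff bound to the coins of the first $\lceil 2a/\gamma\rceil$ marked individuals. □

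We use three standard facts about $n$ independent variables.

- If changing one variable changes $F$ by at most $\sigma$, then $\Pr[|F-\mathbf EF|\ge t]\le 2e^{-2t^2/(n\sigma^2)}$ (McDiarmid's inequality [16]).
- If an event has probability at least $1/2$, then a random point is within Hamming distance $t$ of it with probability at least $1-2e^{-t^2/(2n)}$ [16].
- Suppose that there are functions $F_i$, not depending on variable $i$, with $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le 2F$. Then $\Pr[|F-\mathbf EF|\ge t]\le 2e^{-t^2/(4(\mathbf EF+t))}$ (the self-bounding inequality [17]).

## 3 Forecasting a Sale

The main theorem of the paper is the following.

**Theorem 1** *For all $\epsilon,\alpha\in(0,1)$ there is a constant $B$ such that the following holds for every $\lambda\ge1$. There is a randomized forecaster that, given the items and an $\alpha$-sample of any unit-demand market, outputs $\hat P$ and $\hat N$. With probability at least $1-e^{-\lambda}$,*
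$$|\hat P-P|\le\epsilon N+B\lambda\qquad\text{and}\qquad|\hat N-N|\le\epsilon N+B\lambda .$$

Section 3.1 replaces the sale by a short adjustment process. Section 3.2 simulates that process from a sample. Together they give an error of $\epsilon n$ for $n$ bidders, which Section 3.3 reduces to $\epsilon N$.

### 3.1 Comparing the Sale with Cutoff Adjustment

Let $1/\epsilon\ge2$ be an integer. A *scale* is one of the $1/\epsilon$ numbers $\beta\in\{\epsilon^3,\epsilon^6,\dots,\epsilon^{3/\epsilon}\}$. Put $k=1/\epsilon^2$ and $L=k/\beta$. Cut $[0,1]$ into *blocks* of length $\beta$ and *cells* of length $1/L$, so that each block has $k$ cells.

Suppose that each of the $n$ bidders is given a block $I_i$. Replace bidder $i$ by $k$ *agents* with the same list, one for each cell of $I_i$. The agent with cell $[\ell/L,(\ell+1)/L)$ has *level* $\ell$.

Each item will have a *cutoff* $c_j\ge0$, posted as $\pi_j=\lfloor Lc_j\rfloor/L$. Item $j$ is *available* at level $\ell$ if $\pi_j\le\ell/L$. Equivalently, $\pi_j\le b$ for any $b$ in that cell.

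**Definition 3** Let $M$ be a positive integer, $\eta=\epsilon^2\beta/M^2$ and $T=1/(\epsilon\eta)$. A *run of width $M$* starts with zero cutoffs and has $T$ rounds. In each round:

1. Each agent is assigned an available item from its list, or nothing. No item gets more than $M$ agents. The *load* $x_j$ is the number of agents assigned to $j$, divided by $k$.
2. There is a set $X$ of at most $\epsilon n$ items such that all but $\epsilon n$ agents are *content*. An agent is content if it prefers no available item outside $X$ to its assignment.
3. Each cutoff $c_j$ is replaced by $\max(0,\,c_j+\eta(x_j-1))$.

The *value* of the run is $\sum_jw_j\bar x_j$, where $\bar x_j$ is the average load over the rounds.

**Theorem 2** *For every market there are numbers $e_\beta$, whose average over the scales is at most $44\epsilon n$, with the following property. Fix $\beta$ and $M$, and choose the blocks independently and uniformly. With probability at least $1-2e^{-\epsilon^2n/2}$, every run of width $M$ has value within $e_\beta$ of $P$.*

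We begin with a fact that uses only steps 1 and 3.

**Lemma 4** *In every run, $\sum_jc_j\le2n$ at all times, and $\sum_j(\bar x_j-1)^+\le2\epsilon n$.*

*Proof:* A cutoff of at least 1 cannot rise, and $\eta M\le1$, so $c_j\le2$. The new cutoff is therefore at most $(c_j-\eta)^++\eta x_j\le(1-\eta/2)c_j+\eta x_j$. Since $\sum_jx_j\le n$, the first claim follows by induction. For the second, the final cutoff of $j$ is at least $\eta T(\bar x_j-1)$, and $\eta T=1/\epsilon$. □

Next we set up notation for the true sale. Append to each bidder's list a private dummy item, with weight 0 and cutoff 0. A bidder or agent that gets nothing is said to get its dummy. Now the sold set $V$ has exactly $n$ items, and the loads sum to $n$. A dummy's load is at most 1.

For $j\in V$, let $s_j$ be the priority of its buyer. A bidder is *turned away* from $j$ if it prefers $j$ to its own purchase. Let $r_j$ be the highest priority of such a bidder, or 0 if there is none. Define
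$$q_j=\max(r_j,\;s_j-2\beta).$$
For $j\notin V$, put $s_j=r_j=q_j=-\infty$. By Lemma 2, adding a bidder can only raise $s_j$, $r_j$ and $q_j$.

Fix a bidder $i$ and the priorities of the others. A superscript $-$ refers to the sale without $i$. With priority $u$, bidder $i$ would buy $f(u)$, its favorite item with $s_j^-<u$. The maximal intervals on which $f$ is constant are its *spells*.

If $i$ buys $j$, then $r_j$ is the lower end of the spell containing $b_i$. Indeed, the first bidder turned away from $j$ is the one that would have bought $j$ without $i$.

Call $i$ *calm* if all real numbers within $2\beta$ of $I_i$ lie in a single spell. This does not depend on the position of $b_i$ within $I_i$. Call $i$ *irregular* if one of the following holds:

- (I) it is not calm, and the spell containing $b_i$ is longer than $\epsilon^2\beta$;
- (II) it is the first bidder turned away from an item $j$ with $\epsilon^2\beta<s_j-r_j\le2\beta$.

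**Lemma 5** *Fix blocks $(I_i)$. Fix also a run for a block assignment that differs from $(I_i)$ in at most $\epsilon n$ bidders. Draw each $b_i$ uniformly from $I_i$, and let $\mathrm{Irr}$ be the number of irregular bidders. Then*
$$\mathbf E\sum_j\big(\bar x_j-\mathbf 1_V(j)\big)^+\le11\epsilon n+\mathbf E[\mathrm{Irr}].$$

*Proof:* Fix a round. Draw $z$ uniformly from $(0,\epsilon\beta)$, and let
$$H_z=\{j:\pi_j-q_j\ge z\}.$$
These are the unsold items together with those whose posted cutoffs are too high. We show that the agents demand little more of $H_z$ than the true sale does.

**Step 1: one bidder.** Let $i$ be a bidder whose block is unchanged, and let $j_i$ be its purchase. Draw $b$ uniformly from $I_i$, independently of everything else. Let $a$ be the item assigned to the agent of $i$ whose cell contains $b$, so that $\pi_a\le b$. Let $\mathcal E$ be the event that this agent is content and $a\in H_z$. We claim that
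$$\Pr[\mathcal E]\le\Pr[j_i\in H_z\cup X]+3\epsilon+\Pr[i\text{ is irregular}].\tag{1}$$
We prove this conditionally on the other priorities.

*Suppose that $i$ is calm.* We show that $\mathcal E$ implies $j_i\in H_z\cup X$. This is clear if $a=j_i$.

If $i$ preferred $a$ to $j_i$, then $a$ would be gone throughout the spell of $j_i$. Thus $s_a\ge\max I_i+2\beta$ and $q_a\ge b\ge\pi_a$, contradicting $a\in H_z$.

If $i$ prefers $j_i$ to $a$, then $j_i\in X$ or $\pi_{j_i}>b$, because the agent is content. Both $r_{j_i}$ and $s_{j_i}-2\beta$ are at most $\min I_i-\beta$. So in the latter case $\pi_{j_i}-q_{j_i}>\beta>z$.

*Suppose that $i$ is not calm.* Put $u=b-z$. The probability that $u\notin I_i$ is at most $\epsilon$. Given $z$, the law of $u$ restricted to $I_i$ is dominated by the law of $b_i$. On $\mathcal E$ we have
$$q_a^-\le q_a\le\pi_a-z\le u.$$
For $u\in I_i$, we compare $a$ with $f(u)$.

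- **$f(u)$ is better than $a$.** Then $f(u)\in X$ or $\pi_{f(u)}>u+z$. If $b_i$ were $u$, we would have $j_i=f(u)$ and $q_{j_i}\le u$, so $j_i\in H_z\cup X$. By domination, this case has probability at most $\Pr[j_i\in H_z\cup X]$.
- **$f(u)=a$.** The item $a$ is determined by $b$. If its spell has length at most $\epsilon^2\beta$, then $z$ is confined to an interval of that length, which has probability at most $\epsilon$. Otherwise $b_i=u$ would make $i$ irregular by (I).
- **$f(u)$ is worse than $a$.** Then $s_a^-\ge u$. Since $q_a^-\le u$, we also have $r_a^-\le u$ and $s_a^-\le u+2\beta$. Given $b$, the event $0\le s_a^--u\le\epsilon^2\beta$ has probability at most $\epsilon$. Outside this event, $b_i=u$ would make $i$ the first bidder turned away from $a$, and irregular by (II).

By domination, the event that $u\in I_i$ and $b_i=u$ would make $i$ irregular has probability at most $\Pr[i\text{ is irregular}]$. This proves (1).

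**Step 2: one round.** Let $\mathrm{clip}$ denote truncation to $[0,1]$, and put
$$\phi_j=\Pr\nolimits_z[j\in H_z]=\mathrm{clip}\Big(\frac{\pi_j-q_j}{\epsilon\beta}\Big).$$
Then $\phi_j=1$ for $j\notin V$. Sum (1) over the bidders. The changed bidders, the agents that are not content and the set $X$ each cost at most $\epsilon n$. Hence
$$\mathbf E\sum_j\phi_jx_j\le\mathbf E\sum_{j\in V}\phi_j+6\epsilon n+\mathbf E[\mathrm{Irr}].$$
Rearranging,
$$\mathbf E\sum_{j\notin V}x_j\le\mathbf E\sum_{j\in V}\phi_j(1-x_j)+6\epsilon n+\mathbf E[\mathrm{Irr}].\tag{2}$$

**Step 3: averaging over rounds.** Fix the priorities. For $j\in V$, let $\psi_j(c)=\mathrm{clip}((c-q_j)/(\epsilon\beta))$. Then $|\phi_j-\psi_j(c_j)|\le1/(L\epsilon\beta)=\epsilon$. Since $\sum_{j\in V}|1-x_j|\le2n$, replacing $\phi_j$ by $\psi_j(c_j)$ in (2) costs at most $2\epsilon n$.

Let $\Psi_j(c)=\int_{-\infty}^c\psi_j$. It is nonnegative, and it vanishes for $c\le0$ because $q_j\ge0$. Its derivative is $1/(\epsilon\beta)$-Lipschitz. So one round increases $\Psi_j(c_j)$ by at most
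$$\eta\,\psi_j(c_j)(x_j-1)+\frac{\eta^2M^2}{2\epsilon\beta}.$$
Summing over the rounds shows that the average of $\psi_j(c_j)(1-x_j)$ is at most $\eta M^2/(2\epsilon\beta)=\epsilon/2$.

Averaging (2) now gives $\mathbf E\sum_{j\notin V}\bar x_j\le9\epsilon n+\mathbf E[\mathrm{Irr}]$. Lemma 4 bounds the contribution of $V$ by $2\epsilon n$. □

*Proof of Theorem 2:* First draw the priorities uniformly from $[0,1]$. Call a length *critical for $\beta$* if it lies in $(\epsilon^2\beta,\beta/\epsilon]$. Let $\Gamma_\beta$ count the sold items for which $s_j-r_j$ is critical, plus the bidders for which the spell containing $b_i$ has critical length. The critical ranges of different scales are disjoint, so $\sum_\beta\Gamma_\beta\le2n$.

Every irregular bidder is accounted for in $\Gamma_\beta$, unless its priority is within $3\beta$ of an end of a spell longer than $\beta/\epsilon$. A bidder has at most $\epsilon/\beta$ such spells, and they do not depend on its own priority. Therefore
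$$\mathbf E[\mathrm{Irr}]\le\mathbf E[\Gamma_\beta]+6\epsilon n.$$

Call a block assignment *good* if, conditionally on it,

- the expectation of $\mathrm{Irr}$ is at most $4(\mathbf E[\Gamma_\beta]+6\epsilon n)$, and
- the expected profit is within $\epsilon n$ of $P$.

By Lemma 2, changing one block changes the conditional expected profit by at most 1. We may assume that $2e^{-\epsilon^2n/2}<1$. The inequalities of Markov and McDiarmid then show that a random assignment is good with probability at least $1/2$. So, with probability at least $1-2e^{-\epsilon^2n/2}$, it differs from a good assignment in at most $\epsilon n$ bidders.

Apply Lemma 5 to this good assignment and any run. The vectors $\bar x$ and $\mathbf 1_V$ have equal sums and the weights lie in $[0,1]$, so
$$|\langle w,\bar x-\mathbf 1_V\rangle|\le\sum_j(\bar x_j-\mathbf 1_V(j))^+.$$
The value of the run is thus within $e_\beta=36\epsilon n+4\mathbf E[\Gamma_\beta]$ of $P$. The average of $e_\beta$ is at most $44\epsilon n$. □

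### 3.2 Simulating Cutoff Adjustment from a Sample

We now drop the dummies and fix the blocks. There are $\nu=kn$ agents, and samples in this section are samples of agents.

**Theorem 3** *For all $\epsilon$ and $\beta$ there is a width $M$ such that, for every $\alpha\in(0,1)$, there are a constant $\tau>0$ and an algorithm with the following property. Given an $\alpha$-sample of the agents, with probability at least $1-e^{-\tau n}/\tau$ it outputs a number within $\epsilon n$ of the value of some run of width $M$.*

The algorithm never learns the run or its cutoffs. It only needs to estimate sums of local quantities, in the following sense.

Suppose that each agent has a *record*, which includes its name and *mentions* at most $K$ items. For a set $J$ of items and a set $U$ of agents, two items of $J$ are *adjacent* if some agent in $U$ mentions both.

**Definition 4** A rule that computes numbers $y_j(J,U)\in[0,1]$ from $J$ and the records of $U$ is *$(R,\sigma)$-local* if:

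1. $y_j(J,U)=0$ unless $j\in J$ and some agent in $U$ mentions $j$.
2. $y_j(J,U)=y_j(J',U')$, where $J'$ consists of the items of $J$ within distance $R$ of $j$, and $U'$ consists of the agents of $U$ that mention an item of $J'$.
3. Deleting one item from $J$ changes the vector $y(J,U)$ by at most $\sigma$ in $\ell_1$.

We write $y$ for the vector obtained from all items and all agents.

**Lemma 6** *For all $K,R,\sigma$ and all $\xi,\alpha\in(0,1)$ there is $\tau>0$ with the following property. For every $(R,\sigma)$-local rule, an estimate $\hat y$ can be computed from an $\alpha$-sample so that every fixed vector $v$ with entries in $[-1,1]$ satisfies*
$$\Pr\big[|\langle v,\hat y-y\rangle|>\xi\nu\big]\le2e^{-\tau\nu}.$$

The proof is in Appendix B. No bound is assumed on the number of agents that mention an item.

*Proof of Theorem 3:* Put $\zeta=\epsilon^3$, so that $\zeta\nu=\epsilon n$. Define
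$$\theta=\frac{\zeta}{32L},\qquad Q=\Big\lceil\frac8\zeta\Big\rceil,\qquad Q'=\Big\lceil\frac{16Q}{\zeta\theta}\Big\rceil,\qquad M=\Big\lceil\frac{4LQ'}{\zeta\theta}\Big\rceil,\qquad\xi=\frac{\zeta\theta}{16Q}.$$
The width $M$, and hence $T$, is fixed before any constant is taken from Lemma 6. We use $2T+1$ independent samples, each of rate at most $\alpha/(2T+1)$.

An *option* is a pair $(j,\ell)$ of an item and a level. It is available if $j$ is available at level $\ell$. An agent of level $\ell$ ranks the options $(j,\ell)$ according to its list. By Lemma 4, at most $L\sum_jc_j\le2L\nu$ options are unavailable in any round.

**Step 1: assignment from windows.** In each round, every agent will get a *window* of at most $K$ of its options, where $K$ is a constant that depends on the round. The round has $K$ phases. In phase $p$, each unassigned agent applies for the $p$th option in its window, if that option exists and is available. Each item accepts applicants in order of name until it holds $M$ agents, at which point it is *saturated*. The cutoffs are then updated as in Definition 3.

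Let an agent's record consist of its name and its windows so far. Holding the records fixed, we can execute this process on any sets $J$ and $U$, treating items outside $J$ as unavailable.

After $R$ phases in total, the history of an item depends only on the items within distance $R$ and the agents that mention them. Next compare the executions before and after deleting an item, and call an item or agent *affected* once its history differs. In one phase, an affected agent affects at most one new item, and an affected item affects at most $2M$ new agents. So at most $(2M+2)^R$ items are affected.

Consequently, for each $\ell$, the indicator that $(j,\ell)$ is currently unavailable is a local rule. So is $k\bar x_j/M$ at the end. In both cases we assign 0 to items outside $J$. The parameters of these rules are constants.

**Step 2: choosing the windows.** Consider a round, and condition on the earlier ones. Let $y$ be the indicator vector of the unavailable options. Apply Lemma 6 to each level, with accuracy $\xi/L$ and a fresh sample. This gives $\hat y$ and a constant $\tau_0>0$ such that each fixed $v$ with entries in $[0,1]$ satisfies
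$$|\langle v,\hat y-y\rangle|\le\xi\nu\tag{3}$$
except with probability $2Le^{-\tau_0\nu}$.

Choose $\gamma\le\min(\tau_0/6,\alpha/(2T+1))$ with $1/\gamma$ an integer. Let $K\ge64L/(\zeta\gamma)$ be a multiple of $1/\gamma$, and put $m=\gamma QK$. Draw a fresh $\gamma$-sample, whose members we call *probes*.

Start with every option open, and consider the agents in order of name. The window $W_i$ of agent $i$ consists of its best $K$ open options, or all of them if there are fewer. It is *full* if it has $K$ options. After each probe with a full window, apply two rules.

- **Rule 1.** If $\langle\mathbf 1_{W_i},\hat y\rangle\ge(1-2\theta)K$, close every option in $W_i$.
- **Rule 2.** Close every option that has now been in $m$ full windows of probes.

Only probes close options. The algorithm can therefore compute the window of any agent that it samples later.

Except with probability $e^{-\gamma\nu/3}$, there are at most $2\gamma\nu$ probes. Given the probes, all windows are determined by the yes-or-no decisions of Rule 1. For each possible sequence of decisions, consider these vectors:

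- the indicator of the options closed by Rule 1;
- $m^{-1}\sum_{i\in F}\mathbf 1_{W_i}$, for each set $F$ of probes with full windows.

All have entries in $[0,1]$. There are at most $2\cdot4^{2\gamma\nu}\le2e^{\tau_0\nu/2}$ of them, and the family is independent of $\hat y$. So (3) holds for all of them, except with probability $4Le^{-\tau_0\nu/2}$. Assume that it does.

**Step 3: the set $X$ is small.** Let $X$ contain the saturated items and the items of options that are closed but available.

Suppose that Rule 1 fires $d$ times. The windows that it closes are disjoint, so (3) gives $(1-2\theta)Kd\le2L\nu+\xi\nu$. Hence $Kd\le4L\nu$. By (3) again, these windows contain at most $2\theta Kd+\xi\nu\le\zeta\nu/2$ available options.

Rule 2 closes at most $2\gamma\nu K/m\le\zeta\nu/4$ options. At most $\nu/M\le\zeta\nu/4$ items are saturated. Thus $|X|\le\zeta\nu$.

**Step 4: most agents are content.** An agent that is assigned an item, or whose window is not full, is content. Any available option that it prefers was either closed or refused to it by a saturated item. It remains to count unassigned agents with full windows.

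Call an option *worn* once it has been in $Q'K$ windows of earlier agents. Call an agent with a full window

- *sparse* if its window has fewer than $\theta K$ available options, and
- *crowded* if at least $\theta K/2$ options in its window are worn at its turn.

We first count such agents among the probes. Rule 1 fires for $d\le4L\nu/K\le\zeta\gamma\nu/16$ probes. Let $F$ be the set of sparse probes for which it does not fire. Each has $\langle\mathbf 1_{W_i},y-\hat y\rangle>\theta K$. By (3), $\theta K|F|/m\le\xi\nu$, so $|F|\le\zeta\gamma\nu/16$.

At most $\nu/Q'$ options are ever worn, and each is in at most $m$ full windows of probes. The number of crowded probes is therefore at most $2\nu m/(Q'\theta K)\le\zeta\gamma\nu/8$.

In total, at most $\zeta\gamma\nu/4$ probes are sparse or crowded. Given $\hat y$, whether an agent is sparse or crowded depends only on which earlier agents are probes. By Lemma 3, except with a further probability $e^{-\zeta\gamma\nu/16}$, at most $\zeta\nu/2$ agents are sparse or crowded.

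Every other unassigned agent with a full window has at least $\theta K/2$ available, unworn options in it, all on saturated items. Saturated items have at most $L\nu/M$ options, and each option is unworn in at most $Q'K$ windows. The number of these agents is at most
$$\frac{(L\nu/M)\,Q'K}{\theta K/2}\le\frac{\zeta\nu}{2}.$$
So all but $\zeta\nu$ agents are content.

**Step 5: the output.** By a union bound over the $T$ rounds, the process is a run except with exponentially small probability. Use the last sample to estimate $k\bar x/M$ by Lemma 6, with accuracy $\epsilon/M$. Take the inner product with $w$ and multiply by $M/k$. Except with exponentially small probability, the result is within $\epsilon\nu/k=\epsilon n$ of the value. □

### 3.3 Analyzing the Forecast

**Theorem 4** *For all $\epsilon,\alpha\in(0,1)$ there are $\tau>0$ and a forecaster that uses an $\alpha$-sample and, in every unit-demand market with $n$ bidders, is within $\epsilon n$ of $P$ with probability at least $1-e^{-\tau n}/\tau$.*

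*Proof:* Take $\epsilon'\le\epsilon/45$ with $1/\epsilon'$ an integer. For each scale of $\epsilon'$, choose random blocks and apply Theorem 3. Sample agents at a rate small enough that each bidder is needed with probability at most $\alpha$ in total. The forecaster only has to draw the blocks of sampled bidders. Output the average of the results. By Theorem 2, its error is at most $45\epsilon'n$, except with exponentially small probability. □

*Proof of Theorem 1:* It suffices to forecast $P$, since $N$ is the profit when all weights are 1. It also suffices to obtain error $O(\epsilon N)+B\lambda$ with failure probability $O(e^{-\lambda})$, and then rescale $\epsilon$ and $\lambda$.

Let $Y$ and $Z$ be the realized profit and number of sales. By Lemma 2, removing a bidder lowers each of them by an amount in $[0,1]$, and by zero unless that bidder buys. Hence both $Z$ and $(Y+Z)/2$ satisfy the self-bounding inequality. Put $t=\epsilon N+8\lambda/\epsilon$. Except with probability $4e^{-\lambda}$,
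$$Z\le N+t\qquad\text{and}\qquad|Y-P|\le3t.\tag{4}$$

The forecaster takes an $(\alpha/2)$-sample and simulates the sale on it in random order. We regard these bidders as the ones with priority above $1-\alpha/2$. Let $Y_0$ be the profit from this opening stage. Let $n_1$ be the number of remaining bidders that still have an unsold item on their lists.

To bound $n_1$, generate the opening stage as follows. Go through all bidders in random order, and let each one buy with probability $\alpha/2$. Mark a bidder if its list has an unsold item at its turn. All $n_1$ bidders are marked, and every selected marked bidder makes a purchase. By Lemma 3 and (4), except with a further probability $e^{-\lambda}$,
$$n_1\le4(N+t)/\alpha.$$

The rest of the sale is a sale of the unsold items to these $n_1$ bidders. Add $n_0=\lceil B_0\lambda\rceil$ fictitious bidders with empty lists. Apply Theorem 4 to this market, with accuracy $\epsilon\alpha$ and rate $\alpha/2$, and let $\hat P$ be $Y_0$ plus the result.

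If $B_0=B_0(\epsilon,\alpha)$ is large enough, each of the following fails with probability at most $e^{-\lambda}$:

- $\hat P$ is within $\epsilon\alpha(n_1+n_0)$ of the expectation of $Y$ given the opening stage, by Theorem 4;
- $Y$ is within the same distance of that expectation, by McDiarmid's inequality and Lemma 2.

Therefore
$$|\hat P-P|\le2\epsilon\alpha(n_1+n_0)+3t\le8\epsilon(N+t)+2n_0+3t=O(\epsilon N)+B\lambda$$
for a constant $B=B(\epsilon,\alpha)$. □

## 4 Analyzing the Profit of the RSF Mechanism

We restore the factor $p_{\max}$ in the statements.

**Theorem 5** *For every $\epsilon\le1/4$ there is a constant $B'$ such that the following holds for all unit-demand bidders, all supplies and every finite class $\mathcal G$ of offers. With probability at least $1-\delta$ over its first two steps, the expected profit of RSF in its third step is at least*
$$\max_{g\in\mathcal G}\Big[P(S,g)-6\epsilon\,p_{\max}N(S,g)\Big]-B'p_{\max}\ln\frac{4|\mathcal G|}{\delta}.$$

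*Proof:* Let $p_{\max}=1$, and fix an offer $g$. We first bound the cost of excluding the sample $A$. For fixed priorities, remove the members of $A$ that buy nothing, and then remove the others one at a time. By Lemma 2, the profit falls by at most the number of members of $A$ that buy in the full sale.

Let $\rho_i$ be the probability that $i$ buys in the full sale, so that $\sum_i\rho_i=N$. Then $P(S\setminus A,g)\ge P-\sum_{i\in A}\rho_i$. By the Chernoff bound, except with probability $e^{-\lambda}$,
$$P(S\setminus A,g)\ge P-2\epsilon N-\lambda.\tag{5}$$

By Theorem 1, except with probability $e^{-\lambda}$, the score of $g$ satisfies
$$P-6\epsilon N-2B\lambda\;\le\;\hat P-4\epsilon\hat N\;\le\;P-2\epsilon N+2B\lambda.\tag{6}$$

Since $2|\mathcal G|e^{-\lambda}\le\delta$, both (5) and (6) hold for all offers with probability at least $1-\delta$. Then $P(S\setminus A,\hat g)$ is at least the score of $\hat g$ minus $(2B+1)\lambda$. That score is at least the left side of (6) for every $g$. Take $B'=4B+1$. □

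**Corollary 6** *Suppose that bidders are unit-demand and every price posted by the finite class $\mathcal G$ lies in $[p_{\max}/H,\,p_{\max}]$. Run RSF with accuracy $\epsilon/(12H)$. With probability at least $1-\delta$, its expected profit is at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}(S)$ as long as*
$$\frac{\mathrm{OPT}_{\mathcal G}(S)}{p_{\max}}\ge B''\ln\frac{4|\mathcal G|}{\delta},$$
*where $B''$ depends only on $\epsilon$ and $H$. There is no condition on the supply.*

*Proof:* Every offer has $p_{\max}N(S,g)\le H\,P(S,g)$. Apply Theorem 5 and take $B''=2B'/\epsilon$. □

## 5 Conclusions, Discussion and Open Problems

For unit-demand bidders, a sample need not resemble the market in order to predict its profit. The large-supply condition of the random sampling auction can therefore be dropped in this setting.

The condition on $|\mathcal G|$ remains. When items are unique, Corollary 6 applies to structured classes, such as prices computed from a few features. It does not cover arbitrary prices for every item, and no sampling auction could. If each bidder wants its own item and values it at 1 or 2 with equal probability, the best pricing in hindsight earns $3/2$ per bidder in expectation. A price set without hearing that bidder earns at most 1.

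**Quantitative issues.** Each simulated round adds further exponentials to our constants, so the result is qualitative. Appendix A shows that the constant must grow at least exponentially in the inverse sampling rate. The true dependence is open.

We also do not know whether the price ratio $H$ can be removed from Corollary 6, or whether Theorem 1 extends to bidders who buy several substitutable items.

## A Two Limiting Examples

**The sample cannot be much smaller.** Let every item have unit supply and price 1, and let each of $n$ bidders accept one item. The profit is the number of distinct items named. Wu and Yang [23] show that estimating this number to within a small constant times $n$, with probability $0.9$, requires $\Omega(n/\log n)$ samples. Their bound extends to our sampling model when the sampled fraction is small. Hence a rate $\alpha=o(1/\log n)$ does not suffice. For small fixed $\epsilon$, applying Theorem 1 with $\lambda=3$ and $n=\lceil3B/\epsilon\rceil$ shows that $B\ge e^{\Omega(1/\alpha)}$ as $\alpha\to0$.

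**Bundles of two cannot be forecast.** Take unique items $1,\dots,2n$. The offer sells the pair $\{j,j+1\}$ for 1 if $j$ is odd, and for $1/2$ if $j$ is even. Single items are free. An *ordinary* bidder accepts only adjacent pairs and prefers the leftmost. A *special* bidder accepts only single items and also prefers the leftmost.

With $n$ ordinary bidders, the profit is $n$. Now make one bidder special. Those arriving before it pay 1 and those arriving after it pay $1/2$, so the expected profit is $3(n-1)/4$.

An $\alpha$-sample misses this bidder with probability $1-\alpha$. So for $\alpha\le1/2$, every forecaster errs by more than $n/8$ with probability at least $1/4$ in one of the two markets. The same example works with item prices and bundles of three: attach to each pair a private item that carries its price.

## B Proof of the Local Estimation Lemma

We prove Lemma 6. For a set $J$ of items, let $\partial J$ be the set of agents that mention an item of $J$. The *degree* of an item is the number of agents that mention it. We omit the second argument of the rule when it is the set of all agents.

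**Step 1: removing high degrees.** Let $\Delta=\lceil4\sigma K/\xi\rceil$, and let $J_0$ be the set of items of degree at most $\Delta$. There are at most $K\nu/\Delta$ other items, so
$$\|y(J_0)-y\|_1\le\xi\nu/4.$$

**Step 2: expansion into patterns.** Define
$$h_j(J,U)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,y_j(J',U).$$
By Möbius inversion and locality, $y_j(J_0)=\sum_{J\subseteq J_0}h_j(J,\partial J)$. If an item of $J$ is at distance more than $R$ from $j$ within $J$, then adding it to any $J'\subseteq J$ leaves $y_j$ unchanged. In that case $h_j(J,\partial J)=0$.

Call $(j,J,U)$ a *pattern* if:

- $j\in J$, and every agent of $U$ mentions an item of $J$;
- every item of $J$ is mentioned by between 1 and $\Delta$ agents of $U$;
- every item of $J$ is within distance $R$ of $j$, with adjacency defined by $J$ and $U$.

Both $|J|$ and $|U|$ are at most a constant $D=D(K,R,\Delta)$, so $|h_j(J,U)|\le2^D$. We have
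$$y_j(J_0)=\sum_{\text{patterns }(j,J,U)}h_j(J,U)\,\mathbf 1[\partial J=U].\tag{7}$$

We need one counting bound. There is a constant $a=a(K,D)$ such that at most $(au)^a$ patterns contain a given item and have all their items of degree at most $u$. To see this, grow the pattern from that item in at most $2D$ steps. Each step adds an agent, in at most $Du$ ways, or an item, in at most $DK$ ways. Finally choose $j$. The same bound holds within the sample, with degrees measured there.

**Step 3: the estimator.** Let $\Lambda$ be a Poisson variable with mean $\mu$, to be chosen below. As in [19], put
$$\kappa(s)=\Big(-\frac{1-\alpha}{\alpha}\Big)^s\Pr[\Lambda\ge s],\qquad\text{so that}\qquad|\kappa(s)|\le\frac{(\mu/\alpha)^s}{s!}.$$
For the sample $A$, define
$$\hat y_j=\sum_{\substack{\text{patterns }(j,J,U)\\ U\subseteq A}}h_j(J,U)\,\alpha^{-|U|}\,\kappa\big(|(\partial J\cap A)\setminus U|\big).$$
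This can be computed from the records of $A$.

**Step 4: bias.** Fix a pattern and let $d=|\partial J\setminus U|$. The expectation of its term is $h_j(J,U)$ times
$$(1-\alpha)^d\;\mathbf E\sum_{s\le\Lambda}(-1)^s\binom ds .$$
For $d=0$ this factor is 1, in agreement with (7). For $d\ge1$ it equals
$$(1-\alpha)^d\;\mathbf E\Big[(-1)^\Lambda\binom{d-1}{\Lambda}\Big]=(1-\alpha)^d\,e^{-\mu}\,\mathcal L_{d-1}(\mu),$$
where $\mathcal L_{d-1}$ is the Laguerre polynomial. We use the classical bound $|\mathcal L_{d-1}(\mu)|\le e^{\mu/2}$ for $\mu\ge0$ [20].

If the largest degree in $J$ is $u$, then $d\ge u-D$. At most $K\nu$ items are mentioned at all. Hence
$$\|\mathbf E\hat y-y(J_0)\|_1\le K\nu\,2^De^{-\mu/2}\sum_{u\ge1}(au)^a(1-\alpha)^{u-D}.$$
The series converges and does not depend on $\mu$. Choose $\mu$ so that the right side is at most $\xi\nu/4$. Then $\|\mathbf E\hat y-y\|_1\le\xi\nu/2$.

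**Step 5: concentration.** Adding an agent to $A$ changes only the terms in which $J$ contains one of the $K$ items that it mentions. In any sample, the terms containing a given item have total absolute value at most
$$2^D\alpha^{-D}\sum_{u\ge1}(au)^a\max_{s\ge\max(0,\,u-D)}|\kappa(s)|.$$
This is a finite constant, because $\kappa$ decays factorially. So one agent changes $\hat y$ by at most a constant in $\ell_1$. For $v$ with entries in $[-1,1]$, McDiarmid's inequality gives
$$\Pr\big[|\langle v,\hat y-\mathbf E\hat y\rangle|>\xi\nu/2\big]\le2e^{-\tau\nu},$$
where $\tau>0$ depends only on $K$, $R$, $\sigma$, $\xi$ and $\alpha$. Together with Step 4, this proves the lemma. □
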